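# A Simpler Proof of the Noise-Tolerant and Batch Conversions of Klasner and Simon

Claude

*Autonomous unpublished manuscript*

## Abstract

Klasner and Simon showed that an on-line algorithm for linear functions can be made noise-tolerant without losing optimality. We keep their reduction and derive its optimality, including the exact total loss $(WM+N)^r$ for $r\ge 2$, from one application of Bessel's inequality.

Their second conversion turns an on-line algorithm with total loss $L$ and loss range $[0,D]$ into a batch algorithm. We prove it from the inequality $2^{a-b}\le 1+a-b/2$ for $a,b\in[0,1]$, without citing any concentration theorem. The same proof removes the superfluous logarithm from their bound: if the learner may toss coins, $O((L+D\ln(1/\delta))/\epsilon)$ examples suffice. For linear functions this is optimal up to a constant factor.

## 1 Introduction

An on-line learner for a class $F$ of real-valued functions works through a sequence $(x_t,y_t)_{1\le t\le m}$. It enters trial $t$ with a hypothesis $h_t$ determined by the earlier trials. It sees $x_t$, predicts $\tilde y_t=h_t(x_t)$, sees $y_t$, and pays $l(y_t,\tilde y_t)$. We call $\xi_t=y_t-\tilde y_t$ its *error*. Its *total loss* is the supremum of the sum of its payments over all admissible sequences. There are two notions of admissibility.

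**Noise-Free Case** Some $f\in F$ satisfies $y_t=f(x_t)$ for all $t$.

**Noise-Tolerant Case** Some $f\in F$ satisfies $y_t=f(x_t)+\eta_t$ for all $t$, where $\|\eta\|\le N$.

All norms are euclidean. We write $w'x$ for the dot product and $e^i$ for the $i$-th canonical base vector.

A batch learner receives examples $(x,f(x))$, where $f\in F$ and the instances are drawn independently from an unknown distribution $P$. With probability at least $1-\delta$, its output $h$ must have expected loss
$$R(h)=E_P[l(f(x),h(x))]<\epsilon .$$

For $M,W>0$, the class $LIN(M,W,n)$ consists of the functions $x\mapsto w'x$ with $\|w\|\le W$ on the ball $\|x\|\le M$ of $\mathbb R^n$. The *$r$-loss* is $|a-b|^r$. The *discrete $\gamma$-loss* is $1$ if $|a-b|\ge\gamma$ and $0$ otherwise.

We use the notation of Klasner and Simon [8]. The total losses of an algorithm $A$ are $A_r(M,W,n)$ and $A^D_\gamma(M,W,n)$. The letter $E$ in place of $A$ denotes the minimum over all algorithms, and the superscript $nt$ marks the noise-tolerant case. A bound written without $n$ holds in every dimension. An additional argument $m$ limits the number of trials.

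The main result of [8] consists of the two conversions named in its title.

1. For $r\ge2$, every noise-free algorithm $A$ for linear functions has a noise-tolerant version $A^{nt}$, which is optimal if $A$ is. In particular, Bernstein's algorithm $B$ from [2] leads to the optimal total loss $(WM+N)^r$. (Theorem 2.2 and Corollary 2.3 in [8].)

2. Let $A$ have total loss at most $L$ for a loss with range $[0,D]$, and let it use at most $H$ different hypotheses per run. Then $A$ has a batch version with sample size
$$O\left(\frac1\epsilon\left(L+D\ln\min\left\{\frac{D}{\epsilon\delta},\frac H\delta\right\}\right)\right),\tag{1}$$
and for $B$ this is almost minimal. (Theorem 3.1 and Corollaries 3.2 and 3.5 in [8].)

Section 2 proves the first statement and Section 3 the second. Each begins with a comparison to the shortest earlier proofs known to us. No result from the learning literature is used without proof.

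The two simplifications differ in size. In Section 2, the reduction and the underlying geometry are known, and we only shorten the analysis. In Section 3, the argument is new as far as we know, and it gives a stronger theorem.

## 2 Optimal Removal of Misfit from the Data

We first compute the total loss of $B$ and then apply the reduction from [8]. The work lies in the first step, for which the following approaches are known.

- Klasner and Simon argue that a worst-case sequence is orthogonal, change the base, and maximize over the target for each loss separately.
- Liang and Recht [9] have the closest proof. They derive an identity for the growth of the norm of the hypothesis in one trial, by matrix inversion or from the explicit update, and sum it over the trials.
- The algorithm $B^{nt}$ is on-line ridge regression, so its bound also follows from the identity of Zhdanov and Kalnishkan [13]. Cesa-Bianchi, Long and Warmuth [5] reach the same total loss with gradient descent and a potential function.

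The proof below needs no worst-case sequence, update formula or potential. Up to scaling, the errors of $B$ are coordinates of the target in an orthonormal system, so Bessel's inequality bounds them all at once. (These coordinates also occur in the QR implementation in [9].)

**Bernstein's Algorithm $B$** In trial $t$, let $\mathcal U_t$ be the span of $x_1,\dots,x_{t-1}$. Write $x_t=u_t+v_t$ with $u_t\in\mathcal U_t$ and $v_t\perp\mathcal U_t$. Predict $w'u_t$, which the earlier outcomes determine by linearity.

**Theorem 2.1** *Let $0<\gamma\le WM$ and $d_\gamma=\min\{\lfloor (WM/\gamma)^2\rfloor,n\}$. Then*
$$
\begin{aligned}
E_r(M,W)&=B_r(M,W)=(WM)^r &&(r\ge2),\\
E_r(M,W,n)&=B_r(M,W,n)=(WM)^r n^{1-r/2} &&(0<r<2),\\
E^D_\gamma(M,W,n)&=B^D_\gamma(M,W,n)=d_\gamma .
\end{aligned}
$$

**Proof** For the lower bounds, present $Me^1,\dots,Me^d$ and answer each time with whichever of $\pm WM/\sqrt d$ is farther from the prediction. A weight vector of length $W$ fits these answers, and every error has size at least $WM/\sqrt d$. Take $d=1$, $n$ and $d_\gamma$, respectively.

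For the upper bounds, note that the error of $B$ is $\xi_t=w'v_t$. The $v_t$ have length at most $M$. They are pairwise orthogonal, because $v_s\in\mathcal U_t$ for $s<t$. By Bessel's inequality,
$$\sum_t\xi_t^2\;\le\; M^2\sum_{t:\,v_t\ne0}\left(\frac{w'v_t}{\|v_t\|}\right)^2\;\le\;(WM)^2.\tag{2}$$
In particular $|\xi_t|\le WM$, so (2) gives the first bound. At most $n$ of the $v_t$ are nonzero, and hence at most $n$ of the errors. The second bound now follows from (2) by Hölder's inequality, and the third by counting. •

The next theorem is the reduction of Klasner and Simon. It runs $A$ in dimension $n+m$, or in $\mathbb R^n\times\ell_2$ if $m$ is not known in advance. Inequality (2) holds there unchanged. Put
$$M_K=\sqrt{M^2+K^2},\qquad W_K=\sqrt{W^2+N^2/K^2}.$$

**Theorem 2.2** *Let $r\ge2$. For every $K>0$, each noise-free algorithm $A$ for linear functions yields an algorithm $A^{nt}$ with*
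$$A_r^{nt}(M,W,N)\le A_r(M_K,W_K).$$

**Proof** In trial $t$, give $A$ the instance $(x_t,Ke^t)$, copy its prediction, and pass on $y_t$. Since
$$y_t=w'x_t+\eta_t=(w,\eta/K)'(x_t,Ke^t),$$
$A$ sees a noise-free sequence. Its instances have length at most $M_K$, and its target has length at most $W_K$. •

One may now minimize over $K$. The resulting bound is printed as an equality in [8], but the proof there establishes the upper bound stated here. (For this reduction, equality can fail when $A$ is poor only on instances that the reduction never produces.) As noted in [8], the reduction also applies to a nonlinear $f$, provided that the class learned by $A$ contains $(x,z)\mapsto f(x)+\eta'z/K$.

**Corollary 2.3** *Let $r\ge2$. If $A$ is optimal in the noise-free case, in particular if $A=B$, then the conversion can be tuned so that*
$$E_r^{nt}(M,W,N)=A_r^{nt}(M,W,N)=(WM+N)^r .$$

**Proof** On the first instance $Me^1$, both outcomes $\pm(WM+N)$ are admissible. This gives the lower bound. If $N=0$, use $A$ itself. Otherwise take $K^2=MN/W$, so that
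$$M_K^2=\frac MW(WM+N),\qquad W_K^2=\frac WM(WM+N).$$
By Theorems 2.1 and 2.2, the total loss is at most $(W_KM_K)^r=(WM+N)^r$. •

This completes the first part of the main result.

For $0<r<2$, Hölder's inequality turns the case $r=2$ into the bound $(WM+N)^rm^{1-r/2}$ from [8]. Klasner and Simon conjectured that $B^{nt}$ is optimal up to a constant factor in this range. The Bessel argument confirms this for a different choice of $K$. The proof is in the appendix, and nothing else depends on it.

**Theorem 2.4** *Let $0<r<2$, $N>0$, $m\ge n$, and $\Lambda=(WM)^rn^{1-r/2}+N^rm^{1-r/2}$. With $K=N/W$ and a constant $c_r$ depending only on $r$,*
$$\Lambda/2\le E_r^{nt}(M,W,N,n,m)\le B_r^{nt}(M,W,N,n,m)\le c_r\Lambda .$$

## 3 Conversion to Batch Learning by Storing and Testing

Klasner and Simon omit the proof of (1) and refer to Littlestone's proof for $0,1$-valued functions [10]. That proof uses a martingale tail bound to compare the expected losses of the hypotheses with the loss actually paid. Further tail bounds then control a test that selects one hypothesis.

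Later work refines this scheme. Cesa-Bianchi and Gentile [4] select a hypothesis for an arbitrary bounded loss, at the price of logarithmic factors. For convex losses, averaging the hypotheses avoids the logarithm; see Zhang [12] and the related bounds in [1].

We keep Littlestone's two phases and the classical device of exponential moments, but we never estimate an expected loss.

- In the first phase we only show that one good hypothesis gets stored. A single product covers both possibilities in a trial: a good hypothesis may be stored, and any other hypothesis uses up the loss budget of $A$.
- In the second phase we compare each bad hypothesis directly with that good one, by the same elementary inequality.

Testing randomly chosen iterates is a familiar device in stochastic optimization; see Ghadimi and Lan [7]. Here it adds no step to the proof.

**Algorithm $\hat A$** with parameters $m$ and $p$.

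1. Run $A$ on $m$ examples. In each trial $t$, store $h_t$ with probability $p$, using an independent coin.
2. On $m$ fresh examples, compute the summed loss $T(h)$ of each stored hypothesis $h$. Output one that minimizes $T$, or $h_1$ if none was stored.

**Theorem 3.1** *Let the loss have range in $[0,D]$. Let $A$ have total loss at most $L$ and use at most $H\le\infty$ different hypotheses per run. For $0<\epsilon\le D$ and $0<\delta<1$, put $q=\epsilon/(8D)$, choose $p\in[q,1]$, and let $C=\min\{p/q,H\}$. Then $\hat A$ is a batch learner with sample size $2m$, where*
$$m=\left\lceil\frac8\epsilon\left(L+D\ln\frac{2C}\delta\right)\right\rceil .$$

For $p=1$, the algorithm is deterministic and we obtain (1). For $p=q$, we have $C=1$ and obtain $O((L+D\ln(1/\delta))/\epsilon)$, whatever $H$ is. As usual, the $O$-notation assumes $\delta\le1/2$.

**Proof** Divide the loss, $L$ and $\epsilon$ by $D$, so that $D=1$. Call $h$ *good* if $R(h)\le2q$ and *bad* if $R(h)\ge 8q=\epsilon$. For $a,b\in[0,1]$, convexity gives $2^a\le1+a$ and $2^{-b}\le1-b/2$. Hence
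$$2^{a-b}\le1+a-b/2.\tag{3}$$

*A good hypothesis is stored.* Let $l_t$ be the loss in trial $t$. Put $Y_t=0$ if a good hypothesis is stored in trial $t$, and $Y_t=2^{-l_t}$ otherwise. Condition on the earlier examples and coins, which fix $h_t$. If $h_t$ is good, the mean of $Y_t$ is at most $1-p\le1-q$. If not, (3) shows that it is at most $1-R(h_t)/2\le1-q$. Therefore
$$E[Y_1\cdots Y_m]\le(1-q)^m\le e^{-qm}.$$
If no good hypothesis is stored, the product is at least $2^{-L}$. By Markov's inequality, this has probability at most $2^Le^{-qm}$.

*No bad hypothesis beats it.* Condition on a first phase that stores a good hypothesis, and fix one such $g$. For each stored bad $h$, Markov's inequality, independence and (3) give
$$\Pr[T(h)\le T(g)]\le E\left[2^{T(g)-T(h)}\right]\le\left(1+R(g)-R(h)/2\right)^m\le e^{-2qm}.$$
Sum this over the different stored bad hypotheses and average over the first phase. Their expected number is at most $\min\{pm,H\}\le Ce^{qm}$. Thus this kind of failure has probability at most $Ce^{-qm}$.

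Since $C\ge1$, the output is bad with probability at most
$$(2^L+C)e^{-qm}\le2Ce^{L-qm}\le\delta.\qquad\bullet$$

**Corollary 3.2** *$LIN(M,W,n)$ is batch learnable with the following sample sizes:*

- *$O\left(\frac1\epsilon\left(d_\gamma+\ln\frac1\delta\right)\right)$ for the discrete $\gamma$-loss, that is, with an $(\epsilon,\gamma)$-good model;*
- *$O\left(\frac{(WM)^r}\epsilon\left(n^{1-r/2}+\ln\frac1\delta\right)\right)$ for the $r$-loss with $0<r<2$;*
- *$O\left(\frac{(WM)^r}\epsilon\ln\frac1\delta\right)$ for the $r$-loss with $r\ge2$.*

**Proof** The weight vector of each hypothesis of $B$ is an orthogonal projection of $w$. So the hypothesis lies in the class, and its error on any instance is at most $WM$. Truncating the $r$-loss at $D=(WM)^r$ therefore changes no loss that occurs. For the discrete loss, take $D=1$. If $\epsilon>D$, output the zero function. Otherwise apply Theorem 3.1 with $p=q$ and with $L$ from Theorem 2.1. •

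The third bound in [8] has $\ln\min\{n/\delta,(WM)^r/(\epsilon\delta)\}$ in place of $\ln(1/\delta)$. The bounds of [8] are obtained without coins by taking $p=1$ and $H\le n+1$. For the discrete loss one lets $B$ ignore trials of loss $0$, as in [8], so that $H\le d_\gamma+1$.

It remains to prove minimality. Klasner and Simon use general bounds, derived from [11], in terms of two combinatorial parameters. We apply the underlying construction of [3, 6] directly. The learner may be randomized and may output any function.

**Theorem 3.3** *Let $1\le d\le n$ and $\delta\le1/5$. Let $l$ be a nonnegative loss with $l(a,b)\ge\lambda>0$ whenever $|a-b|\ge WM/\sqrt d$. The sample size $m$ of any batch learner for $LIN(M,W,n)$ satisfies the following.*

1. *If $d=1$ and $\epsilon\le\lambda/2$, then $m\ge(\lambda/\epsilon)\log_4(1/(2\delta))$.*
2. *If $\epsilon\le\lambda/4$, then $m>\lambda d/(16\epsilon)$.*

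**Proof** Give each of $Me^1,\dots,Me^d$ probability $\alpha/d$, and the zero vector probability $1-\alpha$. Choose the target values $\pm WM/\sqrt d$ at these $d$ points by independent fair signs. Averaged over this choice, the learner still fails with probability at most $\delta$.

Condition on the sample and the learner's coins. Suppose that $U$ of the $d$ points are unseen. Their signs are still uniform, and at each of them at least one sign causes loss at least $\lambda$. Pair each pattern of unseen signs with its negation. This shows that, with conditional probability at least $1/2$,
$$R(h)\ge\lambda\alpha\lceil U/2\rceil/d .$$

For part 1, take $\alpha=\epsilon/\lambda\le1/2$. Then $U=1$ with probability $(1-\alpha)^m\ge4^{-\alpha m}$. Hence $\delta\ge4^{-\alpha m}/2$, which is the claim.

For part 2, take $\alpha=4\epsilon/\lambda$ and suppose that $m\le\lambda d/(16\epsilon)$. The expected number of nonzero instances is $\alpha m\le d/4$. By Markov's inequality, $U\ge d/2$ with probability at least $1/2$. So $R(h)\ge\epsilon$ with probability at least $1/4>\delta$, a contradiction. •

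**Corollary 3.4** *Let $\delta\le1/5$. The bounds of Corollary 3.2 are optimal, up to factors depending only on $r$, under the following respective conditions:*

- *$\epsilon\le1/4$ and $\gamma\le WM$;*
- *$\epsilon\le(WM)^r\min\{1/2,n^{-r/2}\}$;*
- *$\epsilon\le(WM)^r/2$.*

**Proof** Part 1 of Theorem 3.3, with $\lambda=1$ or $\lambda=(WM)^r$, gives the terms containing $\ln(1/\delta)$. Part 2 with $d=d_\gamma$ and $\lambda=1$ gives the term $d_\gamma/\epsilon$.

For $0<r<2$, let $d=\lfloor4^{-2/r}n\rfloor$. If $d\ge1$, part 2 applies with $\lambda=(WM)^rd^{-r/2}\ge4\epsilon$ and gives the remaining term. If $d=0$, then $n<4^{2/r}$ and part 1 already suffices. •

## A Details for Exponents below Two

**Proof of Theorem 2.4** Theorem 2.1 forces total loss $(WM)^rn^{1-r/2}$. Presenting the zero instance $m$ times, with outcomes $\pm N/\sqrt m$, forces $N^rm^{1-r/2}$. The larger of the two is at least $\Lambda/2$.

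For the upper bound, let $v_t$ be the vectors that $B$ computes from the extended instances $(x_t,Ke^t)$. Put $s_t=\|v_t\|\ge K$ and $a_t=\xi_t/s_t$. Bessel's inequality gives $\sum_t a_t^2\le W_K^2=2W^2$. By Hölder's inequality, every set $J$ of trials satisfies
$$\sum_{t\in J}|a_t|^r\le(\sqrt2\,W)^r|J|^{1-r/2}.\tag{4}$$

Sort the trials by decreasing $s_t$ and cut the list into blocks $J_0,J_1,\dots$ of $n$ trials each, the last possibly shorter. We claim that
$$s_t\le2K+2^{(1-j)/2}M\qquad(t\in J_j).\tag{5}$$
For $j=0$ this follows from $s_t\le M_K$.

For $j\ge1$, let the columns of $X$ be the $jn$ instances $x_i$ with $i\in J_0\cup\dots\cup J_{j-1}$, in their original order. Their extensions have Gram matrix $K^2I+X'X$. Its determinant is the product of the squared distances of these extensions from the spans of their predecessors in the subsequence. Deleting predecessors can only increase a distance, so each factor is at least $s_t^2$.

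The matrix $X'X$ has at most $n$ nonzero eigenvalues, and their sum is at most $jnM^2$. The inequality of arithmetic and geometric means yields
$$s_t^{2jn}\le\det(K^2I+X'X)\le K^{2jn}\left(1+jM^2/K^2\right)^n .$$
If $s_t\le 2K$, then (5) is clear. Otherwise the last display gives $4^{j-1}s_t^2\le K^2+jM^2$. Since $j\le2^{j-1}$, we get $s_t^2\le K^2+2^{1-j}M^2$, which implies (5).

Finally, combine (4) and (5) with $(a+b)^r\le2(a^r+b^r)$ for $a,b\ge0$:
$$\sum_t|\xi_t|^r\le2(\sqrt2\,W)^r\left((2K)^rm^{1-r/2}+M^rn^{1-r/2}\sum_{j\ge0}2^{(1-j)r/2}\right).$$
The series converges and $WK=N$, so the right side is at most $c_r\Lambda$. •
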